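# STEERING AN EXACT FLOW PRIOR COSTS ITS TRAINING LOSS, UP TO CONSTANTS, WHEN THE SAMPLER IS NOISY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free inverse solvers correct the intermediate states of a flow prior and rely on the size of the corrections to act as a regularizer. A controllability Gramian describes this regularizer to first order, and exactly for Gaussian data. We determine it globally, up to constants, for noisy samplers. The setting is continuous-time quadratic control of the exact flow of any bounded prior, possibly convolved with a Gaussian. For sampler noise amplitude $\eta\in(0,1]$, the least expected energy that steers the sampler to an image lies between $4\eta^2/(1+4\eta)^2$ and $(1+\eta^2)^2$ times the Flow Matching loss of that image. The constants do not depend on the prior or the dimension, and the lower one is asymptotically optimal as $\eta\to0$. Without noise, regularization can collapse. Every prior on $[-1,1]^d$ has a contamination of mass $\varepsilon$ under which two state corrections, of expected total squared size $O(\log(1/\varepsilon))$, produce any prescribed image in all pixels but one.

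## 1 INTRODUCTION

In an inverse problem, a signal $x^\star$ must be estimated from

$$y=A(x^\star)+e, \tag{1}$$

where the operator $A$ is known and $e$ is noise. Many signals usually explain $y$, and a regularizer selects among them. Control-based solvers obtain one from a pretrained flow. They correct its trajectory until the endpoint fits $y$, and they prefer small corrections (Ben-Hamu et al., 2024; Webber et al., 2026; Park et al., 2026). An image is thus penalized by the effort needed to generate it.

Anonymous (2027) analyze this penalty for Receding-Horizon State Optimization (RHSO), which corrects the state at several stages. To first order, an endpoint change $\delta$ costs $\delta^\top W^{-1}\delta$ for a controllability Gramian $W$. For data $\mathcal N(0,\Sigma)$ and dense stages, the normalized Gramian is $\frac\pi2\Sigma^{1/2}$, whereas the source stage alone gives $\Sigma$. They conclude that spreading the corrections weakens the prior's regularization without eliminating it. Reconstruction, however, turns a random sample into an unrelated image, far outside the range of a linearization. This leaves the question: *for non-Gaussian data, what does it cost to steer a flow to a given image, and does that cost still regularize?*

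With noise in the sampler, the cost is the training loss of the image up to constants, and it regularizes. Without noise, a negligible change of the prior can make a whole sphere of images cheap.

This paper contributes: **(i) A global law for the steering cost.** For exact flows of bounded or Gaussian-smoothed bounded priors and any noise amplitude $\eta\in(0,1]$, we bound the cost above and below by the per-image Flow Matching loss. The best lower constant is $(4+o(1))\eta^2$ as $\eta\to0$ (Section 3). **(ii) Regularization with noise.** In the same setting, the images of cost at most $E$ form a set of Gaussian width $O(E/\eta^2)$, which gives a recovery bound for least-effort reconstruction from Gaussian measurements (Section 4.1). **(iii) Shortcuts without noise.** Adding two atoms and a sphere, of total mass $\varepsilon$, to any prior on the cube lets a deterministic controller set $d-1$ pixels freely with two corrections of dimension-free size (Section 4.2).

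## 2 BACKGROUND

### 2.1 Flow Matching and its noisy samplers

Let $X\sim\mu$ be the data and $Z\sim\mathcal N(0,I_d)$ an independent source.

**Assumption 1** (Prior). $X=X_b+\Sigma^{1/2}Z'$, where $X_b$ is bounded, $Z'$ is an independent standard Gaussian, and $\Sigma\succeq0$ may be zero.

This allows atoms, manifolds and arbitrary multimodality. Neither $\Sigma$ nor the bound on $X_b$ enters any of our constants.

Put $X_t=(1-t)Z+tX$. Flow Matching (Lipman et al., 2023) regresses the velocity $v_t(x)=\mathbb E[X-Z\mid X_t=x]$, which we take to be exact. The loss of one image $x$ up to time $T$ is

$$\mathcal L_T(x)=\int_0^T\mathbb E\,\big|v_t\big((1-t)Z+tx\big)-(x-Z)\big|^2dt,\qquad \mathcal L=\mathcal L_1. \tag{2}$$

Its mean $\mathbb E\,\mathcal L(X)$ is the optimal training loss.

The velocity defines samplers indexed by a noise amplitude $\eta\in[0,1]$ (see Ma et al., 2024). With a control $w$ added, they read

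$$dx_t=\Big[v_t(x_t)+\eta^2\Big(v_t(x_t)-\frac{x_t}{t}\Big)+w_t\Big]dt+\eta\sqrt{\frac{2(1-t)}{t}}\,dB_t. \tag{3}$$

When $w=0$, the state $x_t$ has the law of $X_t$ for every $\eta$. The case $\eta=0$ is the deterministic flow from a Gaussian seed, and $\eta=1$ is the usual reverse diffusion. Appendix A.1 treats the singularity at $t=0$.

### 2.2 Control energy as an implicit regularizer

A control is *admissible* if it is progressively measurable, has finite energy

$$\mathcal E=\mathbb E\int_0^1|w_t|^2dt,$$

and makes $x_t$ converge in $L^2$ to an output $\hat X$ as $t\uparrow1$. It may use the target, the prior and the entire past. The *steering cost* of an image is

$$\mathcal C_\eta(x)=\inf\{\mathcal E:\ w\text{ admissible},\ \hat X=x\}\in[0,\infty]. \tag{4}$$

This is the nonlinear form of the continuous-intervention cost in Anonymous (2027, Appendix B.6). For $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, their formula is exact. Averaging it over the seed, and separately evaluating (2), gives

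$$\mathcal C_0(x)=\frac2\pi\big(x^\top\Sigma^{-1/2}x+\operatorname{tr}\Sigma^{1/2}\big)=\frac{8}{\pi^2}\,\mathcal L(x). \tag{5}$$

The last expression makes sense for any prior, which suggests the general law.

**Scope of comparison.** Gao et al. (2026) relate deterministic control energy to Wasserstein distance when the flow's pullback metric is uniformly well conditioned. We assume no such bound. For noisy samplers, the energy *weighted by* $t/(1-t)$ is a multiple of a path-space relative entropy (Föllmer, 1986; Lehec, 2013). That identity underlies stochastic-control approaches to fine-tuning and inverse problems (Domingo-Enrich et al., 2025; Zhang et al., 2026). It does not determine (4): with unweighted energy, a unit of relative entropy becomes arbitrarily cheap as $t\uparrow1$, so a controller may profit by postponing its work.

The relation between denoising losses and divergences is known (Verdú, 2010; Kingma and Gao, 2023), and Mardani et al. (2024) use a weighted denoising loss as an explicit regularizer. Our lower bound shows that every controller of a noisy sampler pays such a loss implicitly.

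## 3 THE COST OF STEERING A FLOW PRIOR

### 3.1 A two-sided law

**Theorem 1** (Steering cost). *Let $\mu$ satisfy Assumption 1 and let $\eta\in(0,1]$. For every $x\in\mathbb R^d$,*

$$\Big(\frac{2\eta}{1+4\eta}\Big)^2\mathcal L(x)\ \le\ \mathcal C_\eta(x)\ \le\ (1+\eta^2)^2\,\mathcal L(x). \tag{6}$$

*The upper bound also holds at $\eta=0$. For $\eta>0$, every admissible control, whatever its output, satisfies for all $x$ and $T\in(0,1)$*

$$\mathcal L_T(x)\le 40\Big(\frac{\mathcal E}{\eta^2}+\frac{T}{1-T}\,\mathbb E|\hat X-x|^2\Big). \tag{7}$$

The upper bound is attained by following a noisy straight path to $x$. The substance is the lower bound, which holds against every feedback strategy. Inequality (7) covers approximate steering: a controller that only gets close to $x$ still pays the loss at the noise levels it resolves.

**Proposition 2** (The dependence on $\eta$ is sharp). *For each $\eta\in[0,1]$ there is a sequence of three-atom priors on $\mathbb R$ along which*

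$$\limsup\ \mathcal C_\eta(0)/\mathcal L(0)\le\eta^2(2+\eta^2)^2.$$

*Hence the best lower constant in (6) is $(4+o(1))\eta^2$ as $\eta\to0$.*

### 3.2 Why noise matters

Measure how far the controlled states stray from those seen in training by

$$\mathcal K=\int_0^1\mathrm{KL}\big(\mathrm{law}(x_t)\,\|\,\mathrm{law}(X_t)\big)\,\frac{dt}{t^2}. \tag{8}$$

**Proposition 3** (Energy or atypical states). *Under Assumption 1, for $\eta\in[0,1]$, every admissible control with output $x$ satisfies*

$$\sqrt{\mathcal L(x)}\le\sqrt{\mathcal K}+2\sqrt{\mathcal E}. \tag{9}$$

*If $\eta>0$, then also $\mathcal K\le\mathcal E/(4\eta^2)$.*

A controller that spends much less than $\mathcal L(x)$ must therefore move the state law far from the training law. A deterministic controller can do so almost for free, by resting on an unstable boundary between modes. Noise pushes the state off that boundary, and holding it there costs energy.

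The proof of (9) tracks the Wasserstein distance between the controlled state and the noisy target. Two convexity properties bound how fast the flow can reduce this distance. Entropy is convex along transport geodesics, and the log-likelihood ratio of the smoothed prior against the noisy target is convex in the state. Both hold for every prior.

## 4 IS THE PRIOR'S REGULARIZATION RETAINED?

### 4.1 How many images are cheap with noise?

A regularizer is useful when its sublevel sets are small. For Gaussian noise and Gaussian measurements, the relevant size is $\operatorname{width}(\mathcal R)=\mathbb E\sup_{x\in\mathcal R}\langle Z,x\rangle$. Below, $C$ denotes a universal constant.

**Corollary 4** (Retention). *Under Assumption 1, for $\eta\in(0,1]$ and $E\ge0$,*

$$\operatorname{width}\{x:\mathcal C_\eta(x)\le E\}\le CE/\eta^2. \tag{10}$$

*Fix $x^\star$. Let $A$ be an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries, and let $|y-Ax^\star|\le\delta$. Any estimator with $|A\hat x-y|\le\delta$ and $\mathcal C_\eta(\hat x)\le\mathcal C_\eta(x^\star)$ satisfies*

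$$\mathbb E|\hat x-x^\star|\le2\delta+\frac{C\,\mathcal L(x^\star)}{\eta^2\sqrt n}. \tag{11}$$

Averaged over $x^\star\sim\mu$, the bound depends on the prior only through its training loss.

### 4.2 Can the noise be removed?

Proposition 2 exhibits one image that the deterministic flow reaches too cheaply. One might still hope that few images are cheap. The next theorem shows that this fails near every prior on the cube.

**Theorem 5** (Shortcuts). *Let $d\ge2$, let $\mu$ be any law on $[-1,1]^d$, and let $\varepsilon\in(0,\frac12]$ and $\rho\ge4\sqrt d$. There are a sphere $\mathbb S$ of radius $\rho$ and a law $\nu$, supported on $\mathbb S$ and two further points, such that the deterministic flow of $(1-\varepsilon)\mu+\varepsilon\nu$ has the following properties.*

*(a) For every $x\in[-1,1]^d$, some point of $\mathbb S$ agrees with $x$ in coordinates $2,\dots,d$ and has first coordinate in $[1,1+4d/\rho]$.*

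*(b) Every $x'\in\mathbb S$ has $\mathcal C_0(x')\le C\rho\sqrt{\log(1/\varepsilon)}$.*

*(c) Let $t_1=S/(1+S)$ with $S=10\rho d/\varepsilon$. From every seed, every $x'\in\mathbb S$ is reached by a state correction $\Delta^{(0)}$ at $t=0$ and a correction $\Delta^{(1)}$ at $t_1$, with no other control. The first correction does not depend on $x'$, and*

$$\mathbb E|\Delta^{(0)}|^2\le C\log(1/\varepsilon),\qquad|\Delta^{(1)}|\le\varepsilon .$$

The sphere has width of order $\rho\sqrt d$. Part (b) therefore rules out any dimension-free analogue of (10) at $\eta=0$. With $\rho=4\sqrt d$ and $\varepsilon=d^{-10}$, the energy per pixel tends to zero. In part (c), taking $\rho$ large brings the exceptional pixel arbitrarily close to $1$ without changing the bounds on the corrections.

The first correction balances the state between the two atoms, where it receives almost no drift. The controller waits there until erasing the seed is cheap. The sphere has so little mass that it begins to attract the state only afterwards. By then the state is at its center, from which every direction is available. Using instability to reach targets with small inputs is a classical idea (Shinbrot et al., 1990). Here the instability is realized by an exact flow arbitrarily close in total variation to any given prior on the cube.

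Theorem 5 is consistent with the first-order results of Anonymous (2027). It shows that their conclusion about retained regularization has no global, distribution-free version for deterministic flows.

## 5 CONCLUSION

For noisy samplers, the Gaussian square-root formula extends up to constants to all priors in Assumption 1: the steering cost of an image is its Flow Matching loss. The guaranteed fraction of that loss is asymptotically $4\eta^2$ for small noise. At zero noise, a negligible contamination can make a set of very large width cheap.

**Limitations.** The velocity is assumed exact. Theorem 1 concerns continuous control, which corresponds to dense stages. The results describe optimal costs and do not say what a finite number of gradient steps will find. Corollary 4 concerns least-effort selection of an image; it does not cover controllers that fit the measurements while leaving the output random. The second stage in Theorem 5 is very close to the data endpoint.

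**Outlook.** We do not know whether a lower bound $\mathcal C_0\ge c\,\mathcal L$ holds for all log-concave priors. Equation (5) gives it for Gaussians, and our counterexamples use multimodality.

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Mean flows as controllable priors for solving inverse problems. Submitted to ICLR, 2027.

H. Ben-Hamu, O. Puny, I. Gat, B. Karrer, U. Singer, and Y. Lipman. D-Flow: Differentiating through flows for controlled generation. In *ICML*, 2024.

V. Bogachev, N. Krylov, M. Röckner, and S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

C. Domingo-Enrich, M. Drozdzal, B. Karrer, and R. T. Q. Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. In *ICLR*, 2025.

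X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. In *Lecture Notes in Mathematics* 480, 1975.

H. Föllmer. Time reversal on Wiener space. In *Lecture Notes in Mathematics* 1158, 1986.

W. Gao, M. Li, and Q. Li. Terminally constrained flow-based generative models from an optimal control perspective. arXiv:2601.09474, 2026.

*Information, estimation and the sub-Gaussian comparison theorem*. arXiv:2612.31552, 2026.

D. Kingma and R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. In *NeurIPS*, 2023.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

N. Ma, M. Goldstein, M. Albergo, N. Boffi, E. Vanden-Eijnden, and S. Xie. SiT: Exploring flow and diffusion-based generative models with scalable interpolant transformers. In *ECCV*, 2024.

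M. Mardani, J. Song, J. Kautz, and A. Vahdat. A variational perspective on solving inverse problems with diffusion models. In *ICLR*, 2024.

R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

E. Nelson. *Dynamical Theories of Brownian Motion*. Princeton University Press, 1967.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

Y. Park, K. Kan, Q. Chen, T. Flynn, H. Schaeffer, and X. Luo. MintFlow: Minimal trajectory intervention for constrained flow matching. arXiv:2610.02260, 2026.

T. Shinbrot, E. Ott, C. Grebogi, and J. Yorke. Using chaos to direct trajectories to targets. *Phys. Rev. Lett.*, 65, 1990.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 56, 2010.

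R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. Webber, A. Denker, R. Barbano, and A. Reader. Solving inverse problems with flow-based models via model predictive control. In *ICML*, 2026.

I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

J. Zhang, Y. Qiu, H. Tian, J. Zhang, X. Yin, and X. Huang. Stochastic optimal control sampling for diffusion inverse problems. arXiv:2606.28785, 2026.

## A THEORY DETAILS AND PROOFS

### A.1 Setting

Change variables to

$$s=\frac t{1-t},\qquad u_s=\frac{x_t}{1-t},\qquad a_s=(1-t)w_t .$$

Let $\gamma=\mathcal N(0,I)$, let $p_s$ be the law of $sX+Z$, and put $m_s(u)=\mathbb E[X\mid sX+Z=u]$. Then

$$p_s=e^{F_s}\gamma,\qquad F_s(u)=\log\mathbb E\,e^{s\langle u,X\rangle-s^2|X|^2/2},\qquad\nabla F_s=s\,m_s .$$

The function $F_s$ is convex, and $\partial_sp_s+\operatorname{div}(p_sm_s)=0$. The matrix $\nabla m_s$ is $s$ times a posterior covariance, so $m_s$ is monotone. If $|X_b|\le R$, conditioning on $X_b$ gives

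$$|m_s(u)|\le R+s\|\Sigma\||u|,\qquad\|\nabla m_s\|\le s(R^2+\|\Sigma\|).$$

Since $v_t=(m_s-x_t)/(1-t)$, Equation (3) becomes

$$du_s=\Big[m_s(u_s)+\frac{\eta^2}{s}\nabla\log p_s(u_s)+a_s\Big]ds+\eta\sqrt{2/s}\,dB_s, \tag{12}$$

for a new Brownian motion $B$. Moreover $\mathcal E=\mathbb E\int_0^\infty|a_s|^2ds$ and $\hat X=\lim u_s/s$. Translating the data by $-x$ replaces $u_s$ by $u_s-sx$ and preserves (12).

We interpret (12) from time zero as

$$u_s=G_s+\int_0^s(r/s)^{\eta^2}\big[(1+\eta^2)m_r(u_r)+a_r\big]dr. \tag{13}$$

Here $G_s\equiv Z$ if $\eta=0$. If $\eta>0$, then $G_s=s^{-\eta^2}M_s$, where $M_s=\sqrt2\,\eta\int_0^sr^{\eta^2-1/2}dB_r$. In both cases $G_s\sim\gamma$. The bounds on $m_s$ give a unique pathwise solution with locally bounded second moments.

When $a=0$, this solution has law $p_s$. Indeed, $p_s$ solves the Fokker–Planck equation of (12), and the law of $u_{s_0}$ is within Wasserstein distance $O(s_0)$ of $p_{s_0}$. The drift is one-sided Lipschitz uniformly on $(0,s]$, so synchronous coupling and $s_0\downarrow0$ prove the claim.

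We use four standard facts.

**(F1)** Suppose a weakly continuous curve $q_s$ of laws with finite second moments solves $\partial_sq+\operatorname{div}(qV)=0$, with $\|V_s\|^2_{L^2(q_s)}$ locally integrable. Then $W_2^2(q_s,\gamma)$ is locally absolutely continuous. Almost everywhere, its derivative is $2\,\mathbb E\langle U-N,V_s(U)\rangle$, where $(U,N)$ is an optimal coupling of $q_s$ and $\gamma$ (Ambrosio et al., 2008, Theorems 8.3.1 and 8.4.7, Remark 8.4.8).

**(F2)** On a compact interval, let $du=f\,ds+\sqrt{2D(s)}\,dB$, with $D$ smooth and positive and $\mathbb E\int|f|^2ds<\infty$. Assume the initial law has finite entropy and second moment. Then the marginals $q_s$ have time-integrable Fisher information (Föllmer, 1986; Bogachev et al., 2015, Section 7.4), and (F1) applies with $V=\mathbb E[f\mid u_s]-D\nabla\log q_s$. The entropy $\int q_s\log q_s$ is absolutely continuous, with derivative $\langle\nabla\log q_s,V_s\rangle_{L^2(q_s)}$ (Ambrosio et al., 2008, Sections 10.1.2 and 10.4).

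**(F3)** Write $H=\mathrm{KL}(\cdot\|\gamma)$. Then $H(q)\ge\frac12W_2^2(q,\gamma)$ (Talagrand, 1996). Along the Wasserstein geodesic $q^\theta$ from $q$ to $\gamma$,

$$H(q^\theta)\le(1-\theta)H(q)-\tfrac12\theta(1-\theta)W_2^2(q,\gamma)$$

(McCann, 1997; Otto and Villani, 2000).

**(F4)** Brownian motion with an added adapted drift $f$ has relative entropy at most $\frac12\mathbb E\int|f|^2ds$ with respect to Wiener measure (Lehec, 2013, Proposition 1).

In Appendices A.1–A.4 we translate the target to $x=0$. Put $K(s)=\mathrm{KL}(\gamma\|p_s)$ and $\mathsf r(s)=\mathbb E|m_s(Z)|^2$.

**Lemma 6** (Loss and divergence, cf. Verdú, 2010). *We have $\mathcal L_T(0)=\int_0^{T/(1-T)}\mathsf r(s)\,ds$ and*

$$\int_0^S\frac{K(s)}{s^2}\,ds=\int_0^S\Big(1-\frac sS\Big)\mathsf r(s)\,ds.$$

*In particular, $\mathcal L(0)=\int_0^\infty K(s)s^{-2}ds$.*

*Proof.* The residual in (2) is $m_s(Z)/(1-t)$, and $ds=dt/(1-t)^2$. This proves the first claim. Next, $K(s)=-\mathbb EF_s(Z)$ and

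$$\partial_sF_s(u)=\langle u,m_s(u)\rangle-s|m_s(u)|^2-\operatorname{div}m_s(u).$$

Gaussian integration by parts gives $K'(s)=s\,\mathsf r(s)$. Since $K(0)=0$, Fubini's theorem gives the displayed identity. Monotone convergence gives the last claim. □

### A.2 Energy pays for relative entropy

Fix an admissible control. Let $q_s$ be the law of $u_s$ and let $k(s)=\mathrm{KL}(q_s\|p_s)$. Since $ds/s^2=dt/t^2$, we have $\mathcal K=\int_0^\infty k(s)s^{-2}ds$. The next lemma uses Nelson's (1967) splitting of a drift into current and osmotic parts.

**Lemma 7.** *For $\eta\in[0,1]$, the curve $q_s$ solves the continuity equation with a velocity $m_s+b_s$ such that*

$$\mathcal B:=\int_0^\infty\beta(s)^2ds\le\mathcal E,\qquad\beta(s):=\|b_s\|_{L^2(q_s)}.$$

*If $\eta>0$, then $\mathcal K\le\mathcal E/(4\eta^2)$.*

*Proof.* Put $\bar a_s(u)=\mathbb E[a_s\mid u_s=u]$. If $\eta=0$, take $b=\bar a$ and use Jensen's inequality.

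Let $\eta>0$. By (13), $u_s$ is a function of the path $r\mapsto M_r+\int_0^r\tau^{\eta^2}a_\tau\,d\tau$ on $[0,s]$, and this function does not depend on the control. The process $M$ is a Brownian motion with variance rate $2\eta^2r^{2\eta^2-1}$. Data processing and (F4) yield

$$k(s)\le\frac1{4\eta^2}\,\mathbb E\int_0^sr|a_r|^2dr .$$

Thus $k$ is finite, and $k(s)/s\to0$ as $s\downarrow0$.

Since $F_s$ grows at most quadratically, $q_s$ has finite entropy. So (F2) applies on compact subintervals of $(0,\infty)$. The velocity is $m+b$, where

$$b=\bar a-\eta^2h,\qquad h=s^{-1}\nabla\log(q_s/p_s).$$

Take inner products in $L^2(q_s)$. By (F2), integration by parts and the continuity equation for $p_s$,

$$\begin{aligned}
\frac d{ds}\int q_s\log q_s&=-\mathbb E_{q_s}\operatorname{div}m_s+\langle\nabla\log q_s,b\rangle,\\
\frac d{ds}\int q_s\log p_s&=-\mathbb E_{q_s}\operatorname{div}m_s+\langle\nabla\log p_s,b\rangle .
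\end{aligned}$$

Hence $k'=s\langle h,b\rangle$, and

$$\int_{s_0}^{s_1}\langle h,b\rangle\,ds\ge\int_{s_0}^{s_1}\frac{k(s)}{s^2}\,ds-\frac{k(s_0)}{s_0}.$$

Finally, $\mathbb E|a_s|^2\ge\|b+\eta^2h\|^2$. The right side is at least $4\eta^2\langle h,b\rangle$, and also at least $\beta^2+2\eta^2\langle h,b\rangle$. Integrate each bound and let $s_0\downarrow0$ and $s_1\uparrow\infty$. □

### A.3 Distance to the noisy target

Write $W(s)=W_2(q_s,\gamma)$. The following step uses displacement interpolation in the manner of Otto and Villani (2000).

**Lemma 8.** *Suppose $\mathcal K<\infty$. For almost every $s$ and all $\theta\in(0,1]$,*

$$\tfrac12(W^2)'\ \ge\ \Big(1-\frac\theta2\Big)\frac{W^2}{s}-\frac{k}{\theta s}-W\beta+\mathbf 1_{\{\theta=1\}}\frac Ks. \tag{14}$$

*Proof.* Fix $s$ at which $k(s)<\infty$ and the derivative formula in (F1) holds. Let $(U,N)$ couple $q_s$ and $\gamma$ optimally. Put $Y=U-N$, and let $q^\theta$ be the law of $U-\theta Y$. Convexity of $F_s$ gives

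$$F_s(U-\theta Y)\ge F_s(U)-\theta s\langle m_s(U),Y\rangle .$$

Now use $\mathrm{KL}(q\|p_s)=H(q)-\mathbb E_qF_s$ and both parts of (F3):

$$\begin{aligned}
\mathrm{KL}(q^\theta\|p_s)&\le k-\theta H(q_s)-\tfrac12\theta(1-\theta)W^2+\theta s\,\mathbb E\langle m_s(U),Y\rangle\\
&\le k-\theta\big(1-\tfrac\theta2\big)W^2+\theta s\,\mathbb E\langle m_s(U),Y\rangle .
\end{aligned}$$

The left side is nonnegative, and equals $K(s)$ when $\theta=1$. By (F1) and Cauchy–Schwarz,

$$\tfrac12(W^2)'\ge\mathbb E\langle m_s(U),Y\rangle-W\beta .$$

Combining the last two displays proves (14). □

**Lemma 9.** *Suppose $\mathcal K<\infty$. For $S>0$, put $\Gamma(S)=W(S)^2/(2S)$. Then*

$$\int_0^S\frac{K}{s^2}\,ds\le\Big(\sqrt{\Gamma(S)+\mathcal K}+2\sqrt{\mathcal B}\Big)^2, \tag{15}$$

$$\Gamma(S)\le\frac{e^2}{2}\Big(S\,\mathbb E|\hat X|^2+\int_S^\infty\Big(\frac{2k}{s^2}+\beta^2\Big)ds\Big). \tag{16}$$

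*Proof.* Inequality (14) can be written as

$$\Gamma'\ge\frac{1-\theta}{2}\,\frac{W^2}{s^2}-\frac{k}{\theta s^2}-\frac{W\beta}{s}+\mathbf 1_{\{\theta=1\}}\frac K{s^2}.$$

Fix $s_0\in(0,S)$ and let $\mathcal W=\int_{s_0}^SW^2s^{-2}ds$, which is finite. Integrate with $\theta=\frac12$ and with $\theta=1$, dropping $\Gamma(s_0)\ge0$:

$$\tfrac14\mathcal W\le\Gamma(S)+2\mathcal K+\sqrt{\mathcal W\mathcal B},\qquad
\int_{s_0}^S\frac K{s^2}\,ds\le\Gamma(S)+\mathcal K+\sqrt{\mathcal W\mathcal B}.$$

The first inequality implies

$$\sqrt{\mathcal W}\le4\sqrt{\mathcal B}+\sqrt{8(\Gamma(S)+\mathcal K)}.$$

Insert this in the second, use $\sqrt8\le4$, and let $s_0\downarrow0$. This proves (15).

For $s\ge S$, apply (14) with $\theta=S/s$, and put $Q=W^2/s^2$. Since $2W\beta/s^2\le\theta W^2/s^3+\beta^2/(\theta s)$,

$$Q'\ge-\frac{2S}{s^2}\,Q-\frac1S\Big(\frac{2k}{s^2}+\beta^2\Big).$$

It follows that $(e^{-2S/s}Q)'\ge-S^{-1}(2k/s^2+\beta^2)$. Also $Q(s)\to\mathbb E|\hat X|^2$, because $W(s)$ differs from $\|u_s\|_{L^2}$ by at most $\sqrt d$. Integrating over $[S,\infty)$ and using $\Gamma(S)=SQ(S)/2$ proves (16). □

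### A.4 The two-sided law and its consequence

*Proof of Proposition 3.* We may assume $\mathcal K<\infty$. Since $\hat X=0$, inequality (16) gives $\Gamma(S)\to0$ as $S\to\infty$. Then (15) and Lemmas 6 and 7 give (9). The second claim is part of Lemma 7. □

*Proof of Theorem 1.* Proposition 3 gives $\sqrt{\mathcal L(0)}\le(\frac1{2\eta}+2)\sqrt{\mathcal E}$, which is the lower bound in (6).

For the upper bound, assume $\mathcal L(0)<\infty$ and choose $a_s=-(1+\eta^2)m_s(G_s)$. Then $u_s=G_s$ solves (13), so the output is $0$. By Lemma 6, the energy is $(1+\eta^2)^2\mathcal L(0)$.

For (7), let $S=T/(1-T)$. Lemma 6 gives $\mathcal L_T(0)\le2\int_0^{2S}Ks^{-2}ds$. Apply Lemma 9 at $2S$ and use $2e^2<15$:

$$\mathcal L_T(0)\le4\Gamma(2S)+4\mathcal K+16\mathcal B\le30S\,\mathbb E|\hat X|^2+34\mathcal K+31\mathcal B .$$

By Lemma 7, the last two terms total at most $40\,\mathcal E/\eta^2$. □

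*Proof of Corollary 4.* We use the following known bound. For a finite set $\mathcal R$,

$$\operatorname{width}(\mathcal R)\le C\sup_\pi\int_0^\infty\mathrm{mmse}_\pi(s)\,ds.$$

Here $\pi$ ranges over laws on $\mathcal R$, and $\mathrm{mmse}_\pi(s)$ is the least mean squared error in estimating $X'\sim\pi$ from $sX'+Z$. The bound follows from Fernique (1975) and Zadik (2026); explicit constants appear in arXiv:2612.31552.

The denoiser $m_s$ of $\mu$ is one possible estimator of $X'$. Lemma 6 therefore bounds the integral by $\mathbb E_\pi\mathcal L$. On $\{\mathcal C_\eta\le E\}$, Theorem 1 gives $\mathcal L\le25E/(4\eta^2)$. Taking the supremum over finite subsets proves (10).

For (11), let $\mathcal R=\{\mathcal C_\eta\le\mathcal C_\eta(x^\star)\}$. It contains $\hat x$ and $x^\star$, and by (6) and (10) its width is at most $C\mathcal L(x^\star)/\eta^2$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives

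$$\mathbb E\sup_{v\in\mathcal R-\mathcal R}\big||Av|-|v|\big|\le C\operatorname{width}(\mathcal R)/\sqrt n .$$

Since $|A(\hat x-x^\star)|\le2\delta$, the claim follows. □

### A.5 The constant cannot be improved at small noise

*Proof of Proposition 2.* Give the points $-1,1,0$ masses proportional to $\frac12,\frac12,e^{-S^2/2}$, and let $S\to\infty$. Then

$$m_s(u)=\frac{\sinh(su)}{\cosh(su)+e^{(s^2-S^2)/2}}.$$

For $s\le S$ we have $|m_s(u)|\ge\tanh(s|u|/2)$. Thus $\mathcal L(0)\ge(1-o(1))S$ by Lemma 6.

Use the feedback $a_s=-(1+\eta^2)m_s(u_s)-su_s\mathbf 1_{\{s\le S\}}$. The controlled equation is linear, and $V(s)=\mathbb Eu_s^2$ solves

$$V'=-2\Big(s\mathbf 1_{\{s\le S\}}+\frac{\eta^2}s\Big)V+\frac{2\eta^2}s,\qquad V(0+)=1 .$$

Hence $V\le1$ and the output is $0$. On $(0,S]$, we have $V=e^{-s^2}$ if $\eta=0$, and otherwise

$$V(s)=2\eta^2s^{-2\eta^2}e^{-s^2}\int_0^sr^{2\eta^2-1}e^{r^2}dr.$$

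These expressions do not depend on $S$, and satisfy $s^2V(s)\to\eta^2$ as $s\to\infty$. Since $|m_s(u)|\le s|u|$, the energy on $[0,S]$ is at most $(2+\eta^2)^2\eta^2S+o(S)$.

For $s>S$ we have $|m_s(u)|\le\min\{1,e^{s|u|-s(s-S)/2}\}$. Splitting at $|u|=(s-S)/4$ and using Chebyshev's inequality gives

$$\mathbb E\,m_s(u_s)^2\le\min\big\{1,\ 16(s-S)^{-2}+e^{-s(s-S)/2}\big\}.$$

The remaining energy is therefore $O(1)$. □

### A.6 Shortcuts for the deterministic flow

**Lemma 10** (Tilted sphere). *Let $\vartheta$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, $d\ge2$, and let $\Omega(\tau)=\mathbb Ee^{\tau\vartheta}$. For $\tau>0$,*

$$0\le1-\frac{\Omega'(\tau)}{\Omega(\tau)}\le\min\{1,d/\tau\},\qquad \tau-2\sqrt{d\tau}\le\log\Omega(\tau)\le\tau .$$

*Proof.* Let $\mathbb E_\tau$ denote expectation under the density proportional to $(1-\vartheta^2)^{(d-3)/2}e^{\tau\vartheta}$, so that $\Omega'/\Omega=\mathbb E_\tau\vartheta$. Integration by parts gives

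$$\tau\,\mathbb E_\tau(1-\vartheta^2)=(d-1)\mathbb E_\tau\vartheta\le d-1.$$

By symmetry, $\mathbb E_\tau\vartheta=\mathbb E_\tau[|\vartheta|\tanh(\tau|\vartheta|)]$. This is nonnegative. Since $y(1-\tanh y)\le1$, it is also at least $\mathbb E_\tau\vartheta^2-1/\tau\ge1-d/\tau$. Integrating, with $\min\{1,d/\tau\}\le\sqrt{d/\tau}$, gives the bounds on $\log\Omega$. □

*Proof of Theorem 5.*

**Construction.** Put

$$R_1=\sqrt{\rho^2+2d},\qquad R_2=\sqrt{\rho^2+6d},\qquad c=(1+R_2)e_1.$$

Let $\mathbb S$ be the sphere with center $c$ and radius $\rho$. With $S=10\rho d/\varepsilon$, define

$$\nu\ \propto\ \tfrac12\delta_{c+R_1e_1}+\tfrac12\delta_{c-R_1e_1}+e^{-9S^2d}\,\mathrm{Unif}(\mathbb S).$$

In the contaminated prior, each of the two atoms has mass $\alpha\ge\varepsilon/3$.

Write $x^\perp$ for the projection of $x$ onto $e_1^\perp$. For $x\in[-1,1]^d$, the point $c+x^\perp-\sqrt{\rho^2-|x^\perp|^2}\,e_1$ lies on $\mathbb S$. Its first coordinate exceeds $1$ by

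$$\frac{6d+|x^\perp|^2}{R_2+\sqrt{\rho^2-|x^\perp|^2}}\le\frac{4d}\rho .$$

This proves (a).

Translate $c$ to the origin. The whole prior now lies in the ball of radius $2\rho$, so $|m_s|\le2\rho$. Points $X$ of the original component satisfy $\langle X,e_1\rangle\le-R_2$ and $|X^\perp|\le\sqrt d$. The target is $\rho\omega$ for a unit vector $\omega$. We will specify a path $u_s$ from the seed $z$ and take $a=u'-m_s(u)$ as the control.

**Seed statistics.** Put $\tilde z=z^\perp\mathbf 1_{\{|z|\le d\}}$ and

$$\ell=\log\Big(\frac3\varepsilon\,\mathbb E_{X\sim\mu}\,e^{\langle\tilde z,X\rangle^2/(4d)}\Big).$$

For every seed, $\log6\le\ell\le\log(3/\varepsilon)+d^2/4\le d^2/\varepsilon^2$. For a Gaussian seed,

$$\mathbb E|z-\tilde z|^2\le1+\frac{\mathbb E|z|^4}{d^2}\le3,\qquad\mathbb E\ell\le\log(3\sqrt2/\varepsilon). \tag{17}$$

The second bound uses Jensen's inequality and $\mathbb Ee^{g^2/4}=\sqrt2$ for $g\sim\mathcal N(0,1)$.

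**Posterior weights.** Divide all unnormalized posterior weights by $\alpha e^{-s^2R_1^2/2}$. At a state $u$ with first coordinate $\zeta$, the atoms have weights $e^{\pm sR_1\zeta}$, whose sum is at least $2$. The sphere has weight

$$2e^{(s^2-9S^2)d}\,\Omega(s\rho|u|),$$

and its posterior mean is a nonnegative multiple of $u$.

Suppose $u=\zeta e_1+\kappa\tilde z$ with $0\le\zeta\le\sqrt\ell$ and $0\le\kappa\le1$. Points of the original component satisfy $|X|^2-R_1^2\ge4d$ and

$$s\kappa\langle\tilde z,X\rangle\le s^2d+\frac{\langle\tilde z,X\rangle^2}{4d}.$$

Also $\rho|u|\le S$. Consequently

$$\text{weight of }\mu\le e^{\ell-s^2d-sR_1\zeta},\qquad\text{weight of }\mathbb S\le e^{-S^2}\ \text{ for }s\le2S. \tag{18}$$

**Balancing, on $[s_1,S]$.** Put $s_1=\sqrt\ell/R_1<S$. Set $u_s=\zeta(s)e_1+\tilde z$, where $\zeta$ solves

$$\zeta'=\langle m_s(\zeta e_1+\tilde z),e_1\rangle$$

backward from $\zeta(S)=0$.

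At $\zeta=0$ the right side is negative, since the atoms and the sphere contribute zero by symmetry. At $\zeta=\sqrt\ell$ we have $sR_1\zeta\ge\ell$. By (18), the numerator of the right side is then at least $R_1(e^\ell-1-2)>0$. These two barriers keep the backward solution in $[0,\sqrt\ell]$.

The control is $a=-m_s^\perp$, and (18) gives

$$|a_s|\le\sqrt d\,\min\{1,e^{\ell-s^2d}\}+\rho e^{-S^2}.$$

On this interval, therefore, $\int|a|\le\sqrt\ell+2$ and $\int|a|^2\le2\rho(\sqrt\ell+2)$.

**Entry, on $[0,s_1]$.** Interpolate linearly from $z$ to $\zeta(s_1)e_1+\tilde z$. Since $2\rho s_1\le2\sqrt\ell$, we have $|a_s|\le(|z-\tilde z|+3\sqrt\ell)/s_1$. Hence

$$\int|a|\le|z-\tilde z|+3\sqrt\ell,\qquad\int|a|^2\le\frac{R_1}{\sqrt\ell}\big(|z-\tilde z|+3\sqrt\ell\big)^2 .$$

**Erasing the seed, on $[S,4S]$.** Set $u_s=(2-s/S)_+\tilde z$. The atoms cancel in $m_s$. The sphere has weight at most $e^{-S^2}$ until time $2S$, and has posterior mean zero afterwards. By (18), $\mu$ has weight at most $e^{-S^2}$ throughout. Thus $|m_s|\le4\rho e^{-S^2}\le1/S$, and

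$$\int|a|\le d+3,\qquad\int|a|^2\le\frac{(d+1)(d+3)}S\le\rho .$$

**Release, on $[4S,\infty)$.** Set $u_s=(s-4S)\rho\omega$, so that $u_s/s\to\rho\omega$. Put $\tau=s\rho|u_s|=s(s-4S)\rho^2$.

Every support point off the sphere has norm at least $R_1$, and $R_1\ge|u_s|/s$. The total weight of these points is therefore at most $(3/\varepsilon)e^{s|u_s|R_1}$. Since $\rho(R_1-\rho)\le d$, we have $s|u_s|R_1-\tau\le s(s-4S)d$. By Lemma 10, the log-odds of these points against the sphere are at most

$$\log\frac3\varepsilon-4Ssd+9S^2d+2s\rho\sqrt d\ \le\ -Ss.$$

The last step uses $s\ge4S$, $d\ge2$, $2\rho\sqrt d\le S$ and $\log(3/\varepsilon)\le Ss$. Lemma 10 now gives

$$|a_s|=|\rho\omega-m_s(u_s)|\le\rho\min\{1,d/\tau\}+3\rho e^{-Ss}.$$

Use $\min\{1,d/\tau\}\le(d/\tau)^{3/4}$ and $\int_{4S}^\infty(s(s-4S))^{-3/4}ds\le3S^{-1/2}$. The first term then integrates to at most $3d^{3/4}(\rho S)^{-1/2}\le\frac12$. So on this interval $\int|a|\le1$ and $\int|a|^2\le3\rho$.

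Adding the four energy bounds and using (17) proves (b).

**Two corrections.** Let $\chi$ be any uncontrolled trajectory. Monotonicity of $m_s$ gives $\frac d{ds}|u-\chi|\ge-|a|$. Hence

$$|u_s-\chi_s|\le|u_{s'}-\chi_{s'}|+\int_s^{s'}|a|\qquad(s\le s'). \tag{19}$$

Let $\chi^0$ be the uncontrolled trajectory with $\chi^0_S=u_S$, and put $\Delta^{(0)}=\chi^0_0-z$. This correction does not depend on $\omega$. By (19),

$$|\Delta^{(0)}|\le|z-\tilde z|+4\sqrt\ell+2,$$

and (17) gives $\mathbb E|\Delta^{(0)}|^2\le C\log(1/\varepsilon)$.

For each integer $j>S$, take the uncontrolled trajectory that meets $u$ at time $j$. By (19), their values at time $S$ are bounded. A convergent subsequence defines an uncontrolled trajectory $\chi^1$ with

$$|\chi^1_s-u_s|\le\int_s^\infty|a|\qquad\text{for all }s\ge S.$$

It therefore ends at $\rho\omega$. In the original coordinates, the jump from $\chi^0$ to $\chi^1$ at time $t_1$ has size at most $(d+4)/(1+S)\le\varepsilon$. This proves (c). □

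**Remark 11** (Smoothing). Part (c) does not depend on the prior being singular. Convolve the contaminated prior with $\mathcal N(0,\sigma^2I)$, where $\sigma\le1/(4S)$. In the variable $u_s/s$, its flow is the original flow run at time $s/\sqrt{1+s^2\sigma^2}$, which stops at $1/\sigma$. The same two jumps, with the second stage reparametrized, obey the same bounds. They end within $\sigma(4S\rho+1)$ of the target.
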